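# Optimality of the $k$-Compounds of Difference-Algebraic and Differential-Algebraic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wedge product of any $k$ solutions of $Bx(j+1)=Ax(j)$ satisfies the $k$-multiplicative compound of this system. When $A$ and $B$ are both singular, the compound may also have spurious solutions. We ask whether a better equation exists. For real, square, time-invariant systems, we prove that there is none among the linear equations that depend continuously on $(A,B)$. Any such equation, of any order, that holds for the wedge products whenever $B$ is invertible must hold for every solution of the compound. The same requirement singles out a $k$-additive compound of $B\dot x=Ax$. We compute the Kronecker form of both compounds, and hence the number of free functions that no such equation can eliminate.

## 1. Introduction

Compound matrices convert questions about $k$-dimensional volumes along a flow into questions about a linear system. This idea underlies Muldowney's stability theory [10] and the theory of $k$-contraction [15], and its algebraic side is still being developed (see, e.g., [1, 13]).

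Ofir and Margaliot [12] associated with the difference-algebraic equation
$$Bx(j+1)=Ax(j),\qquad j=0,1,\dots, \tag{1}$$
where $A,B\in\mathbb R^{n\times n}$, the compound system
$$B^{(k)}y(j+1)=A^{(k)}y(j). \tag{2}$$
If $x^1,\dots,x^k$ solve (1), then $y=x^1\wedge\dots\wedge x^k$ solves (2). We call such a $y$ a *volume*. For $k\ge2$, the pencil of (2) is singular iff $\det(A)=\det(B)=0$ [12, Prop. 4]. In this case (2) may have *spurious* solutions, lying outside the closed span of the volumes. These are the reason why the converse of the stable subspace theorem in [12] fails.

Are the spurious solutions an artifact of the definition? One might hope to remove them by adding equations, raising the order, or using non-polynomial coefficients.

We show that not a single one can be removed, as long as the equations are linear in $y$ and continuous in $(A,B)$. This holds for all $n$ and $k$, and for regular and singular pencils. We prove the same for the differential-algebraic equation
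$$B\dot x=Ax \tag{3}$$
and the system
$$B^{(k)}\dot y=A_B^{[k]}y,\qquad A_B^{[k]}:=\tfrac{d}{d\varepsilon}(B+\varepsilon A)^{(k)}\big|_{\varepsilon=0}. \tag{4}$$
Finding a $k$-additive compound of a pencil was suggested in [12]. Eq. (4) is the obvious candidate, and our result shows that no continuous linear equation improves on it. We also determine the Kronecker forms of (2) and (4).

Several earlier works are related. Herschend [7] decomposed tensor products of pencils, viewed as quiver representations. Kinser [8] showed that rank functors of quiver representations commute with exterior powers, and our Kronecker form for (2) is an explicit instance of his principle. These works do not cover (4). For two tensor factors, the kernels relevant to (4) are described in [9]. The reduction in Section 5 combines two standard reductions of a pencil (see [14]). Alternating limits with linear spans goes back to Glaeser [4], and is used in dual form to study continuous solutions of linear equations [2]. To our knowledge, the optimality question has not been considered before.

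Section 2 collects background, and Section 3 states the main result. Sections 4 and 5 prove it in discrete and continuous time. Section 6 counts the unavoidable free functions.

All spaces are real. We write DAE for both (1) and (3), and give continuous-time variants in square brackets. We identify $[x^1\ \cdots\ x^k]^{(k)}$ with $x^1\wedge\dots\wedge x^k\in\Lambda^k\mathbb R^n$, and set $\binom mk=0$ for $0\le m<k$.

## 2. Preliminaries

### 2.1 Compounds of a pencil

A pencil $P=(A,B)=A-\lambda B$ is a pair of linear maps $V\to W$, not necessarily square. Let
$$P^{(k)}:=(A^{(k)},B^{(k)}),\qquad P^{[k]}:=(A_B^{[k]},B^{(k)}).$$
Explicitly,
$$A_B^{[k]}(x^1\wedge\dots\wedge x^k)=\sum_{i=1}^k Bx^1\wedge\dots\wedge Ax^i\wedge\dots\wedge Bx^k. \tag{5}$$
Thus the volumes of (3) satisfy (4), and $A_I^{[k]}$ is the usual additive compound $A^{[k]}$. If $P=P_1\oplus P_2$, both compounds split into summands with domains $\Lambda^{k-c}V_1\otimes\Lambda^cV_2$, $c=0,\dots,k$.

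### 2.2 The Kronecker form

A *string* of length $p$ is a pencil with domain basis $e_1,\dots,e_p$ and
$$Be_i=f_{i-1},\qquad Ae_i=f_i.$$
Each of $f_0,f_p$ may be zero, and the remaining $f_i$ form a basis of the codomain. There are four types.

| | $f_p=0$ | $f_p\ne0$ |
|---|---|---|
| $f_0=0$ | $L_{p-1}$ | $N_p$ (eigenvalue $\infty$) |
| $f_0\ne0$ | $Z_p$ (eigenvalue $0$) | $L_p^T$ |

Here $p\ge1$, except that $L_0^T$, a zero row, is allowed.

In suitable bases, every pencil is a direct sum of strings and one block $(C,I)$ with $C$ invertible [3, Ch. XII]. We denote the domain of this block by $V_C$. The sum of $(C,I)$ and the $Z$-strings is the *finite part*, denoted $(J,I)$. A square pencil has as many $L$-strings as $L^T$-strings, and it is regular iff it has none.

A *null vector* of $P$ is a polynomial vector $z$ with $(A-\lambda B)z(\lambda)\equiv0$. The string $L_p$ has the *basic* null vector $\sum_{i=1}^{p+1}\lambda^{p+1-i}e_i$, of degree $p$. Every null vector is a combination of basic ones with polynomial coefficients.

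### 2.3 Solutions of a DAE

A *trajectory* is a sequence on $\{0,1,\dots\}$ [a smooth function on $\mathbb R$]. Convergence is pointwise [locally uniform in every derivative]. Let $\sigma$ denote the forward shift [differentiation].

The strings $N_p$ and $L_p^T$ have only the zero solution. The solutions of an $L$-string are $z(\sigma)\phi$, where $z$ is its basic null vector and $\phi$ is an arbitrary scalar trajectory. Real exponentials span a dense set of scalar trajectories. This gives the following standard fact.

**Proposition 1.** *The solution space of a DAE is the closed span of the solutions of its finite part and the exponentials $\mu^jz(\mu)$ [$e^{\mu t}z(\mu)$], where $\mu\in\mathbb R$ and $z$ is a basic null vector.*

## 3. Continuous linear laws for volumes

Fix $k\in\{1,\dots,n\}$ and an open set $\Omega$ of $n\times n$ pencils. For example, $\Omega$ may contain all pencils, all regular pencils, or only those close to a given one.

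**Definition 1.** A *law* on $\Omega$ assigns to each $P=(A,B)\in\Omega$ a linear space $\mathcal S(P)$ of $\Lambda^k\mathbb R^n$-valued trajectories, such that:

1. if $B$ is invertible, then $\mathcal S(P)$ contains the volumes of $P$;
2. if $P_m\to P$ in $\Omega$, $y_m\in\mathcal S(P_m)$, and $y_m\to y$, then $y\in\mathcal S(P)$.

The solution spaces of (2) [(4)] form a law. Our main result is that this is the smallest one.

**Theorem 2.** *Let $\mathcal S$ be a law on $\Omega$ in discrete [continuous] time. For every $P\in\Omega$, the space $\mathcal S(P)$ contains all the solutions of (2) [(4)].*

**Corollary 3.** *Let $R_0,\dots,R_q$ be continuous matrix-valued functions on $\Omega$. Suppose that*
$$\sum_{i=0}^qR_i(A,B)\,\sigma^iy=0 \tag{6}$$
*holds for all volumes $y$ whenever $B$ is invertible. Then (6) holds for every $(A,B)\in\Omega$ and every solution $y$ of (2) [(4)].*

Indeed, the solution spaces of (6) form a law. By the duality between linear equations and their solution spaces [11], the conclusion means that, for each $P\in\Omega$, the matrix $\sum_iR_i(P)\lambda^i$ is a left polynomial multiple of $P^{(k)}$ [$P^{[k]}$].

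**Example 1.** Let $A=\operatorname{diag}(0,1/2,1)$, $B=\operatorname{diag}(1,1,0)$, and $k=2$, as in [12]. The $e_1\wedge e_3$ coordinate is free in (2), although it vanishes in every volume. The nearby pencil $(\operatorname{diag}(\varepsilon\mu,1/2,1),\operatorname{diag}(1,1,\varepsilon))$ has the volume $\mu^je_1\wedge e_3$. Letting $\varepsilon\to0$ and varying $\mu$ shows that every law leaves this coordinate free.

In general this argument is insufficient, because a spurious solution need not lie in the closed span of the limits of volumes.

**Example 2.** Let $n=4$, $k=3$, $A=\operatorname{diag}(M,1)$, and $B=\operatorname{diag}(I_3,0)$, where $Me_1=e_2$, $Me_2=e_3$, $Me_3=0$. The sequence $y^*$ that equals $e_1\wedge e_3\wedge e_4$ at $j=1$ and vanishes elsewhere solves (2).

Suppose that $P_m\to P$ and that volumes $y_m$ of $P_m$ converge to $y$. The two blocks of $P$ have disjoint spectra. Hence, after changes of basis tending to the identity, $P_m=(\operatorname{diag}(M_m,1),\operatorname{diag}(I_3,\beta_m))$. Let $w_m\wedge e_4$ and $w\wedge e_4$ be the parts of $y_m$ and $y$ that involve $e_4$, with $w_m,w$ taking values in $\Lambda^2\mathbb R^3$.

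If $\beta_m=0$ infinitely often, then $w=0$. Otherwise let $\theta_m:=\det(M_m)/\beta_m$. Then
$$w_m(j+1)\wedge M_mx=\theta_m\,w_m(j)\wedge x\quad\text{for all }x\in\mathbb R^3.$$
If $\theta_m\to0$, taking $j=0$ and $x=e_1$ gives $w(1)\wedge e_2=0$. If not, then along a subsequence
$$w_m(1)\wedge e_2=\theta_m^{-2}\,w_m(3)\wedge M_m^2e_2\to0.$$
In all cases the $e_1\wedge e_3\wedge e_4$ coordinate of $y(1)$ is zero. Thus $y^*$ is outside the closed span of all such limits.

The proof of Theorem 2 will therefore pass through intermediate degenerate pencils. Its first step is common to both time settings.

**Lemma 4.** *For every law $\mathcal S$ and every $P\in\Omega$, all volumes of $P$ lie in $\mathcal S(P)$.*

*Proof.* By Prop. 1 and multilinearity, we may assume that each factor lies in the finite part or is an exponential. If the vectors $z(\mu)$ of the exponential factors are dependent, the volume is zero. Otherwise there is a matrix $T$ that equals $J$ on the finite part and multiplies each of these vectors by its $\mu$. Every factor satisfies $\sigma x=Tx$, so it solves the DAE of $(A+\varepsilon T,B+\varepsilon I)$. The matrix $B+\varepsilon I$ is invertible for small $\varepsilon\neq0$. Letting $\varepsilon\to0$ completes the proof. ∎

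This proves Theorem 2 for $k=1$. In the rest of its proof we assume that $k\ge2$.

## 4. The $k$-multiplicative compound DAE

### 4.1 Kronecker form of $P^{(k)}$

Fix Kronecker bases for $P$. A *run* of length $\ell\ge1$ is a sequence $e_i,\dots,e_{i+\ell-1}$ in one string. It is *initial* if $Be_i=0$, and *terminal* if $Ae_{i+\ell-1}=0$.

For $\alpha,\beta\in\{0,1\}$, let $r_\ell^{\alpha\beta}$ be $\dim V_C$ plus the number of runs of length $\ell$, excluding the initial ones if $\alpha=1$ and the terminal ones if $\beta=1$. Let $r_0^{11}:=\dim W$. Checking each type of block shows that, for $\ell\ge1$, the numbers of strings are
$$\begin{aligned}
\#L_{\ell-1}&=r_\ell^{00}-r_\ell^{10}-r_\ell^{01}+r_\ell^{11},\\
\#Z_\ell&=r_\ell^{10}-r_\ell^{11}-r_{\ell+1}^{00}+r_{\ell+1}^{01},\\
\#N_\ell&=r_\ell^{01}-r_\ell^{11}-r_{\ell+1}^{00}+r_{\ell+1}^{10},\\
\#L^T_{\ell-1}&=r_{\ell-1}^{11}-r_\ell^{10}-r_\ell^{01}+r_{\ell+1}^{00}.
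\end{aligned} \tag{7}$$

**Proposition 5.** *The invertible block of $P^{(k)}$ is $(C^{(k)},I)$. Its strings are given by (7), with every $r$ replaced by $\binom rk$.*

*Proof.* Order the basis vectors first by string and then by index. For $c\ge1$, consider the wedges of $c$ distinct $e$'s and of $c$ distinct $f$'s. Each of $A^{(c)},B^{(c)}$ sends an $e$-wedge to an $f$-wedge or to zero, and no two $e$-wedges have the same nonzero image. The first map preserves the sum of the indices, and the second lowers it by $c$. There are thus no cycles, and these wedges form strings.

Let $g_1,\dots,g_p$ be such a string, and let $\omega$ be a wedge of $k-c$ basis vectors of $V_C$. The vectors $g_i\wedge(C^{(k-c)})^i\omega$ form a string of the same type. Together with $(C^{(k)},I)$, these strings exhaust $P^{(k)}$.

A run of $P^{(k)}$ therefore corresponds to a choice of $c\ge1$ distinct runs of $P$ of the same length and $k-c$ basis vectors of $V_C$. It is initial, or terminal, iff one of the chosen runs is. Hence $r_\ell^{\alpha\beta}(P^{(k)})=\binom{r_\ell^{\alpha\beta}(P)}k$. ∎

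**Definition 2.** A *pulse* on an integer interval $[a,b]$, $a\ge0$, is a sequence that equals $x^1(j)\wedge\dots\wedge x^k(j)$ on $[a,b]$ and vanishes elsewhere, where:

- each factor is a run, or has the form $C^ju$ with $u\in V_C$;
- some factor is a terminal run;
- if $a\ge1$, some factor is an initial run.

**Proposition 6.** *Every solution of (2) is a linear combination of volumes plus a locally finite combination of pulses. A solution supported in $[a,b]$ is a linear combination of pulses on subintervals of $[a,b]$.*

*Proof.* In a string of length $p$, the DAE reads $x_{i+1}(j+1)=x_i(j)$, together with $x_1(j+1)=0$ if $f_0\neq0$, and $x_p(j)=0$ if $f_p\ne0$. A solution is thus constant along each diagonal of the array $x_i(j)$. A diagonal occupying the times $[a,b]$ can be nonzero only if its run is terminal and, when $a\ge1$, also initial.

Apply this to the strings constructed in the proof of Prop. 5. The solutions of the remaining block $(C^{(k)},I)$ are combinations of volumes, and the nonzero ones never vanish. ∎

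### 4.2 Proof of Theorem 2 in discrete time

By Lemma 4 and Prop. 6, it suffices to show that every pulse $y$ on $[a,b]$ lies in $\mathcal S(P)$. Let $\ell:=b-a+1$. Fix a terminal factor $v=(v_1,\dots,v_\ell)$ and, if $a\ge1$, an initial factor $w=(w_1,\dots,w_\ell)$. All perturbations below are small enough to remain in $\Omega$.

In Steps 1–3 we assume that $P$ is regular. Then $v$ lies in a $Z$-string and $w$ in an $N$-string. The equations (1) for $a\le j<b$ have full row rank, since with any forcing term the finite part can be solved forward and the $N$-strings backward. Consequently:

$(*)$ If $P_\varepsilon\to P$, every solution of $P$ on $[a,b]$ is a limit of solutions of $P_\varepsilon$ on $[a,b]$.

*Step 1: $a=0$.* Replace $Be$ by $Be+\varepsilon Ae$ for every basis vector $e$ of an $N$-string. This makes $B$ invertible, and $v$, continued by zero, remains a solution. Approximate the other factors using $(*)$, and continue them forward in time. The resulting volumes converge to $y$.

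*Step 2: $a\ge1$, and all factors other than $v,w$ lie in $V_C$.* For $\mu\ne0$, define $P_\varepsilon$ by changing only two values:
$$A_\varepsilon v_\ell:=\varepsilon\mu Bv_1,\qquad B_\varepsilon w_1:=\varepsilon Aw_\ell.$$
Write $j=a+m\ell+i-1$, with $m\in\mathbb Z$ and $1\le i\le\ell$. Then $(\varepsilon\mu)^mv_i$ and $\varepsilon^{-m}w_i$ are solutions for $P_\varepsilon$, and so are the factors $C^ju$. Their wedge is $\sum_m\mu^my_m$, where $y_m$ is supported in $[a+m\ell,b+m\ell]$ and is independent of $\varepsilon$ and $\mu$. Moreover, $y_0=y$.

Letting $\varepsilon\to0$ puts this sum in $\mathcal S(P)$ for every $\mu\neq0$. Since $j\ge0$, the index $m$ is bounded below. Dividing by the lowest power of $\mu$ and letting $\mu\to0$ shows that the first coefficient lies in $\mathcal S(P)$. Subtracting that term and repeating gives $y\in\mathcal S(P)$.

*Step 3: $a\ge1$, with arbitrary factors.* We use induction on $\ell$, simultaneously for all regular pencils in $\Omega$. Define $P_\varepsilon$ by the following changes:

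- $A_\varepsilon e:=Ae+\varepsilon Be$ for the basis vectors of the $Z$-strings that are not in $v$;
- $B_\varepsilon e:=Be+\varepsilon Ae$ for the basis vectors of the $N$-strings that are not in $w$.

The perturbed blocks are triangular. Reading off their eigenvalues shows that $P_\varepsilon$ has the Kronecker form $Z_\ell\oplus N_\ell\oplus(C_\varepsilon,I)$, with strings $v$ and $w$.

Keep these two factors, approximate the others using $(*)$, and extend the wedge by zero. This gives $y_\varepsilon\to y$, where $y_\varepsilon$ solves the compound of $P_\varepsilon$ and is supported in $[a,b]$. By Prop. 6, $y_\varepsilon$ is a combination of pulses of $P_\varepsilon$ on subintervals of $[a,b]$. The shorter pulses lie in $\mathcal S(P_\varepsilon)$ by induction. Those of length $\ell$ are covered by Step 2, because $v$ and $w$ are the only runs of that length. Hence $y\in\mathcal S(P)$, and the theorem holds for regular pencils.

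*Step 4: $P$ is singular.* Pair the $L$-strings with the $L^T$-strings. Let $e_1,\dots,e_p$ be an $L$-string, and let $f$ be any codomain basis vector of its partner. We *glue at the front* by setting $Be_1:=\varepsilon f$, or *at the back* by setting $Ae_p:=\varepsilon f$.

Either change makes the pair regular. Indeed, its determinant is, up to sign, the new entry times a maximal minor of each string, and these minors are nonzero monomials. Also, every run remains a solution on $[a,b]$, since $e_1$ can occur in it only first and $e_p$ only last. We consider three cases.

*Case 1: $a=0$, or no $L$-string contains both $v$ and $w$.* Glue the $L$-string containing $w$, if there is one, at the back, and all others at the front. This preserves $Av_\ell=0$ and, if $a\ge1$, $Bw_1=0$. Thus $y$ solves the compound of the regular pencil $P_\varepsilon$.

*Case 2: an $L$-string contains $v$ and $w$, and some factor $x$ lies in an $L^T$-string.* Choose the pairing so that these two strings are partners, and use $f=Bx(a)$ for this pair. Glue all pairs at the front. Then $A$ is unchanged, and $B_\varepsilon w_1=\varepsilon B_\varepsilon x(a)$ gives $B_\varepsilon^{(k)}y(a)=0$. Again $y$ solves the compound of a regular pencil $P_\varepsilon$.

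*Case 3: an $L$-string contains $v$ and $w$, and no factor lies in an $L^T$-string.* Instead of gluing, set $Ae_p:=\varepsilon f_0$ in each $Z_p$, and $Be_1:=\varepsilon f_p$ in each $N_p$. Both maps become invertible on these blocks, so the factors in them extend to solutions for all $j\ge0$. A run in an $L$-string extends in both directions along its string, and then by zero. The extension of $v$ vanishes after time $b$, and that of $w$ vanishes before time $a$. Thus $y$ is a volume of $P_\varepsilon$.

In each case $y\in\mathcal S(P_\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

## 5. The $k$-additive compound DAE

The sum in (5) prevents wedges of basis vectors from forming strings. We use a reduction of the pencil instead.

### 5.1 Kronecker form of $P^{[k]}$

**Definition 3.** Let $\tilde V:=A^{-1}(\operatorname{im}B)$ and $K:=\tilde V\cap\ker B$. The *reduction* $P'$ of $P$ is the pencil induced by $A,B$ from $V':=\tilde V/K$ to $W':=\operatorname{im}B/AK$. The $i$-fold reduction is denoted $P^{\langle i\rangle}$.

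Reduction respects direct sums and preserves the finite part. It deletes $L_0,L_0^T,N_1,N_2$, and otherwise acts by
$$L_p\mapsto L_{p-1},\qquad L_p^T\mapsto L_{p-1}^T,\qquad N_p\mapsto N_{p-2}. \tag{8}$$

**Proposition 7.** *There is an isomorphism $(P^{[k]})'\cong(P')^{[k]}$ that identifies the class of a wedge of vectors in $\tilde V$, or in $\operatorname{im}B$, with the wedge of their classes.*

*Proof.* Write $V=X\oplus U$ and $W=X\oplus Y$ so that
$$B=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad A=\begin{bmatrix}F&G\\H&D\end{bmatrix}.$$
Then $B$ identifies $V'$ with $X_1:=H^{-1}(\operatorname{im}D)$, and $W'=X/X_0$ with $X_0:=G\ker D$.

The pencil $P^{[k]}$ has the same block form, with $\Lambda^kX$ in place of $X$. Denote its blocks by $\mathcal F,\mathcal G,\mathcal H,\mathcal D$. By (5), $\mathcal G$ and $\mathcal D$ vanish on wedges with at least two factors in $U$, and
$$\mathcal G(u\wedge\omega)=Gu\wedge\omega,\qquad \mathcal D(u\wedge\omega)=Du\wedge\omega \tag{9}$$
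for $u\in U$ and $\omega\in\Lambda^{k-1}X$. Hence $\mathcal G\ker\mathcal D=X_0\wedge\Lambda^{k-1}X$, and the reduced codomain is $\Lambda^k(X/X_0)$.

The map $\mathcal H$ takes values in $Y\otimes\Lambda^{k-1}X$. For a functional $\varphi$ on $Y$, the map $(\varphi\otimes I)\mathcal H$ is contraction with $\varphi H$. As $\varphi$ ranges over the annihilator of $\operatorname{im}D$, the functional $\varphi H$ ranges over the annihilator of $X_1$. Thus $\mathcal H^{-1}(\operatorname{im}\mathcal D)=\Lambda^kX_1$, which identifies the reduced domain. The induced maps agree by (5). ∎

Let $n_i,m_i$ be the dimensions of the domain and codomain of $P^{\langle i\rangle}$. Let $\rho_i,\delta_i$ be the ranks of its matrices $B$ and $D$. Checking each type of block using (8) gives, for $i\ge0$,
$$\begin{aligned}
\#L_i&=n_i-2\rho_i+m_{i+1}-\delta_i, & \#N_{2i+1}&=\delta_i,\\
\#L_i^T&=m_i-2\rho_i+n_{i+1}-\delta_i, & \#N_{2i+2}&=\rho_i+\rho_{i+1}-n_{i+1}-m_{i+1}.
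\end{aligned} \tag{10}$$

**Theorem 8.** *Let $P$ be any pencil, with finite part $(J,I)$, and let $k\ge1$. The finite part of $P^{[k]}$ is $(J^{[k]},I)$. Its other blocks are given by (10), after the substitution*
$$(n_i,m_i,\rho_i,\delta_i)\mapsto\left(\binom{n_i}k,\binom{m_i}k,\binom{\rho_i}k,\delta_i\binom{\rho_i}{k-1}\right).$$

*Proof.* Prop. 7 gives $(P^{[k]})^{\langle i\rangle}\cong(P^{\langle i\rangle})^{[k]}$. The first three substitutions follow at once, and the fourth follows from (9). For large $i$ only the finite parts remain. ∎

### 5.2 Null vectors of $P^{[k]}$

The coefficients of a null vector $z$ of any pencil lie in its space $\tilde V$, so $z$ reduces to a null vector $z'$. Expanding in basic null vectors and using (8) shows the following.

$(**)$ If $\deg z\le d$, then $z^{\langle d\rangle}$ is constant. If this constant is zero, then $z$ is a polynomial combination of null vectors of degree less than $d$.

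We first describe the constant null vectors.

**Lemma 9.** *For $k\ge2$, the constant null vectors of $P^{[k]}$ are spanned by the wedges $u\wedge x\wedge\omega$ with*
$$Bu=0,\qquad Au\wedge Bx=0. \tag{11}$$

*Proof.* These wedges are null vectors by (5). Conversely, the constant null vectors form the space $\ker\mathcal G\cap\ker\mathcal D$. Wedges with two factors in $U$ have the required form, and so do wedges with a factor in $\ker G\cap\ker D$.

Let $u_1,\dots,u_m$ be a basis of a complement of $\ker G\cap\ker D$ in $\ker D$. By (9), it remains to consider the sums $\sum_iu_i\wedge\omega_i$, with $\omega_i\in\Lambda^{k-1}X$ and $\sum_iGu_i\wedge\omega_i=0$. Extend the vectors $Gu_i$ to a basis of $X$ and compare coefficients. This shows that such sums are spanned by the vectors $(u_i\wedge Gu_j+u_j\wedge Gu_i)\wedge\omega$, with $i=j$ allowed. By polarization, they are spanned by wedges $u\wedge Gu\wedge\omega$ with $u\in\ker D$. These satisfy (11). ∎

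The next result transfers a perturbation of the reduced pencil to the original one.

**Lemma 10.** *Let $\bar P_\varepsilon\to P^{\langle d\rangle}$, and suppose that $\xi$ is a constant null vector of every $\bar P_\varepsilon^{[k]}$. Then there are pencils $P_\varepsilon\to P$ with $P_\varepsilon^{\langle d\rangle}=\bar P_\varepsilon$ for small $\varepsilon$. Moreover, there are null vectors $z_\varepsilon$ of $P_\varepsilon^{[k]}$, of degree at most $d$, converging to a null vector $z$ of $P^{[k]}$ with $z^{\langle d\rangle}=\xi$.*

*Proof.* It suffices to undo one reduction, raising the degree bound by one. Suppose that $Q_\varepsilon\to P'$, and that $\zeta_\varepsilon$ are null vectors of $Q_\varepsilon^{[k]}$, of degree at most $i$, converging to $\zeta$.

Choose $\pi:V\to V'$ that extends the quotient map on $\tilde V$ and vanishes on $\ker B$. Choose sections $s:V'\to\tilde V$ and $\iota:W'\to\operatorname{im}B$ of the quotient maps, and let
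$$P_\varepsilon:=P+\iota(Q_\varepsilon-P')\pi.$$
The added term vanishes on $\ker B$ and takes values in $\operatorname{im}B$. For small $\varepsilon$ it therefore preserves $\ker B$, $\operatorname{im}B$, $\tilde V$, $K$, and $A|_K$. Hence $(P_\varepsilon)'=Q_\varepsilon$.

Write $P_\varepsilon^{[k]}=(\mathcal A_\varepsilon,\mathcal B_\varepsilon)$. The polynomial
$$h_\varepsilon:=(\mathcal A_\varepsilon-\lambda\mathcal B_\varepsilon)s^{(k)}\zeta_\varepsilon$$
has degree at most $i+1$. Its coefficients lie in $\Lambda^k\operatorname{im}B$ and vanish in $\Lambda^kW'$, so they lie in $AK\wedge\Lambda^{k-1}\operatorname{im}B$.

By (5), $\mathcal A_\varepsilon$ maps the fixed space $K\wedge\Lambda^{k-1}V$ onto this last space, while $\mathcal B_\varepsilon$ maps it to zero. Choose right inverses $T_\varepsilon$ of these surjections that converge as $\varepsilon\to0$. Then $z_\varepsilon:=s^{(k)}\zeta_\varepsilon-T_\varepsilon h_\varepsilon$ are convergent null vectors of degree at most $i+1$. The correction term has zero reduction, so the limit reduces to $\zeta$. ∎

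### 5.3 Two special cases

Suppose that $P=(J,I)\oplus P_2$, with domain $V_J\oplus V_2$. By (5), the solutions of (4) in the summand $\Lambda^{k-c}V_J\otimes\Lambda^cV_2$ are the sums of trajectories
$$(e^{tJ})^{(k-c)}\omega\wedge\eta(t), \tag{12}$$
where $\omega$ is constant and $\eta$ solves the DAE of $P_2^{[c]}$.

**Lemma 11.** *If $P_2$ is a sum of $L$-strings, every solution of (4) lies in the closed span of the volumes of $P$.*

*Proof.* The summand $c=0$ is clear, so let $c\ge1$. By Theorem 8, $P_2^{[c]}=(\mathcal A,\mathcal B)$ has no finite part. By (12) and Prop. 1, it suffices to show that $\ker(\mathcal A-\mu\mathcal B)$ is spanned by the wedges $z_1(\mu_1)\wedge\dots\wedge z_c(\mu_c)$, where the $z_i$ are basic null vectors and $\sum_i\mu_i=\mu$.

The exterior power is a direct summand of the tensor power, with the pencil defined by the same formulas. We may thus work with a tensor product of strings $L_{p_1},\dots,L_{p_c}$. To functionals $\varphi$ on its domain and $\psi$ on its codomain, assign the polynomials
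$$g:=\varphi\Big(\bigotimes_iz_i(\mu_i)\Big),\qquad h:=\psi\Big(\bigotimes_iBz_i(\mu_i)\Big).$$
These assignments are bijections onto the polynomials of degree at most $p_i$, respectively $p_i-1$, in each $\mu_i$. The relation $\varphi=\psi(\mathcal A-\mu\mathcal B)$ becomes $g=(\sum_i\mu_i-\mu)h$.

If $\varphi$ annihilates the proposed spanning set, then $g$ vanishes on the hyperplane $\sum_i\mu_i=\mu$, so it has such a factorization. Hence $\varphi$ annihilates the whole kernel. ∎

**Lemma 12.** *If $P\in\Omega$ and $P_2=N_p$ with $p$ even, every solution of (4) in the summand $c=2$ lies in $\mathcal S(P)$.*

*Proof.* Write $N_p=(I,N)$, with $N$ a nilpotent Jordan block, and identify $2$-vectors with skew-symmetric matrices. By Theorem 8 and Prop. 1, it suffices to consider (12) with $\eta=e^{\mu t}\Xi$, where
$$N\Xi+\Xi N^T-\mu N\Xi N^T=0. \tag{13}$$
Let $M:=(I-\mu N/2)^{-1}N$. Then (13) is equivalent to $M\Xi+\Xi M^T=0$.

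The matrix $M$ has a Jordan basis with $Mg_i=g_{i-1}$ and $g_0=0$. Since $p$ is even, $\sum_i(-1)^ig_i\wedge g_{p+1-i}$ is an invertible solution of (13). The solutions are therefore spanned by the invertible ones, and we may assume that $\Xi$ is invertible.

The matrix $\hat M:=M+\varepsilon\Xi^{-1}$ is invertible for small $\varepsilon\ne0$, and $\hat M\Xi+\Xi\hat M^T=0$. Thus $\hat N:=(I+\mu\hat M/2)^{-1}\hat M$ is invertible, tends to $N$, and satisfies (13) in place of $N$. The trajectory (12) therefore solves the compound of $(J,I)\oplus(I,\hat N)$. The second matrix of this pencil is invertible, so the trajectory is a linear combination of its volumes. Letting $\varepsilon\to0$ completes the proof. ∎

### 5.4 Proof of Theorem 2 in continuous time

Call a null vector $z$ of $P^{[k]}$ *admissible* if $e^{\mu t}z(\mu)\in\mathcal S(P)$ for all $\mu\in\mathbb R$. Admissibility is preserved by polynomial combinations, and by limits of $(P,z)$ with $\deg z$ bounded.

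By Theorem 8, the finite part of $P^{[k]}$ is the summand $\Lambda^kV_J$, whose solutions are covered by Lemma 4. By Prop. 1, it remains to show that every null vector is admissible. Fix $d\ge0$, and assume by induction that this holds in degrees less than $d$, for all pencils in $\Omega$. In particular, it holds in every direct summand of a compound that is deleted by $d$ reductions.

*Step 1: $P=(J,I)\oplus N_{2d+2}$.* Consider the summands in (12). For $c=0$ the solutions are combinations of volumes, and for $c=1$ they are zero. Lemma 12 covers $c=2$. Since $d$ reductions turn $N_{2d+2}$ into $N_2$, Prop. 7 shows that they delete the summands with $c\ge3$. Thus all null vectors of $P^{[k]}$ are admissible.

*Step 2: perturbing the reduced pencil.* Let $P\in\Omega$ be arbitrary, and write $P^{\langle d\rangle}=(\bar A,\bar B)$. Let $\xi=u\wedge x\wedge\omega\ne0$ satisfy (11) for this pencil. By $(**)$ and Lemma 9, it suffices to find an admissible $z$ with $\deg z\le d$ and $z^{\langle d\rangle}=\xi$.

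We perturb $(\bar A,\bar B)$ while keeping (11). If $m_d>0$, we first make $\bar Au$ and $\bar Bx$ nonzero multiples of one vector. We are still free to change $\bar Ax$, and to change $\bar B$ on a complement of $\operatorname{span}(u,x)$. This yields pencils $\bar P_\varepsilon\to P^{\langle d\rangle}$ of one of two kinds.

(a) If $n_d>m_d$, we make $\bar B$ surjective. Then $\bar P_\varepsilon$ consists of a finite part and $L$-strings.

(b) If $n_d\le m_d$, we make $\ker\bar B=\operatorname{span}(u)$ and $\bar Ax\notin\operatorname{im}\bar B$. Then exactly one string is of type $L$ or $N$, and we may take its first vector to be $u$. Since $\bar Au$ is a nonzero multiple of $\bar Bx$, this string has a second vector $e_2$, which is a nonzero multiple of $x$ modulo $u$. Hence $\bar Ae_2\notin\operatorname{im}\bar B$, and the string is $N_2$. Thus $\bar P_\varepsilon$ consists of $N_2$, a finite part, and $L^T$-strings.

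Lemma 10 now gives $P_\varepsilon\to P$ and $z_\varepsilon\to z$. It remains to show that each $z_\varepsilon$ is admissible.

*Step 3: the lifted pencils.* Write $P_\varepsilon=Q\oplus R$, where $R$ collects the strings that are deleted by $d$ reductions. By Prop. 7, $d$ reductions delete all the summands of $P_\varepsilon^{[k]}$ other than $Q^{[k]}$. We therefore need only consider the null vectors of $Q^{[k]}$.

In case (a), $Q$ consists of a finite part and $L$-strings, so Lemmas 11 and 4 apply.

In case (b), $Q$ consists of $N_{2d+2}$, a finite part, and $L^T$-strings. The complement of $N_{2d+2}$ in $P_\varepsilon$ is square, and its second matrix is injective on the part of its domain that belongs to $Q$. An arbitrarily small change of this matrix on the domain of $R$ makes it invertible. This preserves the null vectors of $Q^{[k]}$, and produces a pencil covered by Step 1. Passing to the limit shows that these null vectors are admissible for $P_\varepsilon$.

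This completes the induction and the proof of Theorem 2. ∎

## 6. An application: the unavoidable free functions

Each $L$-string of a compound contributes one arbitrary scalar trajectory to its solutions. Let $\nu$ denote the number of these strings. By Theorem 2, every law admits the same $\nu$ free functions. If $P$ is regular, its volumes span a finite-dimensional space, so they cannot account for this freedom.

**Corollary 13.** *Let $P\in\Omega$ be regular, and let $2\le k\le n$.*

1. *In discrete time, some law is finite-dimensional at $P$ iff $A$ or $B$ is invertible. If the strings of $P$ are one $Z_p$ and one $N_q$, then*
$$\nu=\sum_{\ell=1}^{\min\{p,q\}}\binom{n-2\ell}{k-2}.$$
2. *In continuous time, some law is finite-dimensional at $P$ iff $\deg\det(A-\lambda B)\ge n-1$. If the only $N$-string of $P$ is $N_q$, then*
$$\nu=\sum_{\ell=1}^{\lfloor q/2\rfloor}\binom{n-2\ell}{k-2}.$$

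*Proof.* For $\ell$ in the stated ranges, Prop. 5 and Theorem 8 both give
$$\#L_{\ell-1}=\binom{n-2\ell+2}k-2\binom{n-2\ell+1}k+\binom{n-2\ell}k=\binom{n-2\ell}{k-2}.$$
For larger $\ell$ they give zero.

By Theorem 2, some law is finite-dimensional at $P$ iff the compound pencil is regular. In discrete time the criterion is then [12, Prop. 4]. In continuous time, the total size of the $N$-strings is $n-\deg\det(A-\lambda B)$. If this is at most one, then $\nu=0$. Otherwise the $N$-strings contain independent vectors $u,x$ satisfying (11), and $P^{[k]}$ is singular. ∎

**Example 3.** Consider a linear mechanical system with one holonomic constraint:
$$\dot q=v,\qquad\dot v=-Fq+g\tau,\qquad0=g^Tq,$$
where $q,v\in\mathbb R^m$, $g\ne0$, and $\tau$ is a scalar multiplier. This is a standard index-three DAE (see, e.g., [5, 6]). Here $n=2m+1$, $\dim\ker B=1$, and $\deg\det(A-\lambda B)=n-3$, so the only $N$-string is $N_3$. For $2\le k\le n$, every law therefore admits at least $\binom{2m-1}{k-2}$ free functions at this system, and (4) attains this number.

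## 7. Conclusion

For real, square, time-invariant DAEs, the compounds (2) and (4) are the strongest linear equations for $k$-volumes that vary continuously with the pencil. Their spurious solutions are generated by true volumes of nearby systems, through repeated limits and linear combinations. Removing them requires a construction that is discontinuous in $(A,B)$, nonlinear in $y$, or confined to a non-open class of pencils.

Example 2 shows that one round of limits and spans is not always enough. It would be interesting to know whether the number of rounds can be bounded independently of $n$ and $k$. Another direction is to determine the strongest continuous nonlinear constraints on volumes.
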